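# The Cost of Exogenizing Epistemic Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic models of Nalls and Bjorndahl, each agent's uncertainty about actions is an equivalence relation that varies with the world and is known to that agent. Their examples suggest that ordinary action models can imitate this only by multiplying actions. We measure how much multiplication is needed. For $n$ actions and $k$ agents, a single S5 action model with $n+kn(n-1)$ events, whose preconditions use their indistinguishability atoms, reproduces the update of every dynamic model up to bisimulation. The known general translation gives $n2^{k(n-1)}$ events. In the worst case, our number is exactly optimal when $k\ge 11$, and asymptotically optimal for each fixed $k\ge3$, even if the action model may be tailored to the model being updated. Up to isomorphism, the cost is instead exponential in $k$, with base $(1+o(1))\,n/\ln n$.

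## 1 Introduction

An *action model* describes an information update by listing the events that might occur and saying which of them each agent can tell apart [1, 7]. Nalls and Bjorndahl [13] point out that this is awkward when agents are unsure of one another's powers of discrimination. In their examples, each new doubt about who understands an announcement leads to a larger action model, designed after inspecting the situation to be updated. They propose *dynamic models*, in which the indistinguishability of actions depends on the world.

We ask how large the resulting saving can be. Suppose that there are $n$ actions and $k$ agents. If the two updates need only be bisimilar, and hence satisfy the same formulas, then $n+kn(n-1)$ events suffice. Moreover, one action model serves for all dynamic models over the given actions, provided its preconditions may use the indistinguishability atoms of [13].

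Our main result is that this cannot be improved. For $k\ge11$ and every $n\ge 2$, there is a finite dynamic model on which not one event can be spared. For each fixed $k\geq 3$, the same models require $(1-o(1))kn^2$ events. If the two updates must be isomorphic, as they are in the worked examples of [13], the cost becomes exponential in $k$, and we determine its base asymptotically.

Dynamic models are closely related to edge-conditioned event models [4] and generalized arrow updates [9]. The best earlier upper bound that we know comes from the translation of Kooi and Renne [9, Theorem 4.7], as adapted by Belardinelli, Bolander and Watzl [2, Definition 11]. It copies each action once for every consistent choice of its edge conditions, which here gives $n2^{k(n-1)}$ events. For their attention update, the latter authors prove that $2^k$ events are necessary over arbitrary Kripke models [2, Theorem 6]. Exponential growth for the attention-based announcements of [5] is also discussed in [6, §6.5]. The proof in [2] uses models in which an agent is mistaken about her own attention. Dynamic models exclude such mistakes, and our construction exploits this. Equivalence and simplification of action models in general are studied in [8, 11]. We follow the conference version [13], and have not consulted the text of its journal version [3].

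Section 2 recalls the two frameworks and states the problem. Section 3 gives the construction, Section 4 proves its optimality, and Section 5 treats isomorphism.

## 2 Dynamic Models and Action Models

Fix a countably infinite set of primitive propositions and agents $G=\{1,\dots,k\}$, where $k\ge2$. Let $\Sigma$ be a set of $n\ge2$ actions, each with an epistemic formula $Pre(\sigma)$ as its precondition. Write $\Pi$ for the set of equivalence relations on $\Sigma$, whose classes we call *blocks*. Its finest and coarsest members are $id$ and $all$.

A **dynamic model** is a tuple $M=\langle W,\{\sim_j\},\{f_j\},V\rangle$, where the $\sim_j$ are equivalence relations on $W$, $V$ is a valuation, and the functions $f_j$ satisfy the standing assumptions of [13]:

- **(C1)** $w\sim_j v$ implies $f_j(w)=f_j(v)$;
- **(C2)** $f_j(w)\in\Pi$ for all $w\in W$.

Its update $M^+$ has as states the pairs $(w,\sigma)$ with $w\vDash Pre(\sigma)$, and
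$$(w,\sigma)\sim_j^+(v,\tau)\iff w\sim_j v\ \text{ and }\ (\sigma,\tau)\in f_j(w).$$
The state $(w,\sigma)$ inherits its valuation and the values of the $f_j$ from $w$, so $M^+$ is again a dynamic model. The formula $[\sigma]\varphi$ holds at $w$ if either $Pre(\sigma)$ fails at $w$ or $\varphi$ holds at $(w,\sigma)$. The atom $\xi_{j,\sigma,\tau}$ holds at $w$ if $(\sigma,\tau)\in f_j(w)$. Using these atoms, we may regard $M$ as an ordinary epistemic model.

An **action model** $A=\langle E,\{\approx_j\},pre\rangle$ consists of a finite set $E$, equivalence relations $\approx_j$ on $E$, and epistemic preconditions $pre(x)$, which may contain $\xi$-atoms. We call the members of $E$ *events*, to keep them apart from the actions in $\Sigma$. The update $M^A$ has as states the pairs $(w,x)$ with $w\vDash pre(x)$. Atoms are inherited from $w$, and $(w,x)\sim_j(v,y)$ iff $w\sim_jv$ and $x\approx_jy$. The modality $[A,x]$ is interpreted in $M^A$ just as $[\sigma]$ is in $M^+$.

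**Example 1.** Carl truthfully announces, in French, whether $p$ holds. Each of $k$ listeners knows whether she speaks French, but knows neither whether $p$ holds nor who else speaks it. There are two actions, and $f_j(w)$ is $id$ or $all$ according to whether or not $j$ speaks French at $w$. The case $k=2$ is Example 5 of [13]. An action model that records what Carl says and exactly who understands him has $2^{k+1}$ events. ∎

### 2.1 Counting events

Let $b(n,k)$ be the least $N$ with the following property: for every $Pre$ and every dynamic model $M$, there is an action model $A$ with at most $N$ events such that some bisimulation between $M^A$ and $M^+$ covers all states of both. Define $c(n,k)$ in the same way, with isomorphism in place of bisimulation.

All our lower bounds use one finite model $U$, which generalizes Example 1. Its worlds are the pairs $(\sigma,\vec\pi)\in\Sigma\times\Pi^k$, and
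$$f_j(\sigma,\vec\pi)=\pi_j,\qquad (\sigma,\vec\pi)\sim_j(\tau,\vec\rho)\iff\pi_j=\rho_j.$$
The precondition $Pre(\sigma)$ is a primitive proposition true exactly at the worlds with first coordinate $\sigma$. Further propositions record $\vec\pi$, so that distinct worlds have distinct valuations. Every set of worlds is then definable, and the lower bounds do not depend on the language of preconditions.

Exactly one action is executable at each world. We therefore identify the states of $U^+$ with those of $U$, and obtain
$$(\sigma,\vec\pi)\sim_j^+(\tau,\vec\rho)\iff \pi_j=\rho_j\ \text{ and }\ (\sigma,\tau)\in\pi_j .$$
The model $U^+$ is connected: a step of agent 2 can change $\pi_1$ to $all$, and the worlds with $\pi_1=all$ form a single $\sim_1^+$-class.

## 3 Adjusted Action Models

The events in Example 1 record everything that every agent can distinguish. This is unnecessary. We can instead show each agent one member of the block containing the true action. Since she knows her own partition, she can recover the block. The saving comes from a second observation: in any one event, all agents but one may be shown the true action.

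Let $A^*$ have as events the tuples $x=(x_0,x_1,\dots,x_k)\in\Sigma^{k+1}$ such that $x_j\ne x_0$ for at most one $j$. Put
$$x\approx_jy\iff x_j=y_j,\qquad pre(x)=Pre(x_0)\wedge\bigwedge_{j\in G}\xi_{j,x_0,x_j}.$$
There are $n+kn(n-1)$ events. The constant tuple $\bar\sigma=(\sigma,\dots,\sigma)$ has a precondition equivalent to $Pre(\sigma)$.

**Theorem 2.** *For every dynamic model $M$, the map $(w,x)\mapsto(w,x_0)$ is a bisimulation from $M^{A^*}$ onto $M^+$. Hence $b(n,k)\le n+kn(n-1)$.*

*Proof.* The map preserves all atoms, including the $\xi$-atoms. It is onto because $(w,\bar\sigma)$ is sent to $(w,\sigma)$.

Suppose that $(w,x)\sim_j(v,y)$. Then $x_j=y_j$, and $f_j(w)=f_j(v)$ by (C1). This relation contains $(x_0,x_j)$ and $(y_0,y_j)$, so by (C2) it contains $(x_0,y_0)$. Thus $(w,x_0)\sim_j^+(v,y_0)$.

Conversely, let $(w,x)$ be a state of $M^{A^*}$, and suppose that $(w,x_0)\sim_j^+(v,\tau)$. Let $y$ have $y_j=x_j$ and all other coordinates equal to $\tau$. The relation $f_j(v)=f_j(w)$ contains $(x_0,\tau)$ and $(x_0,x_j)$, hence also $(\tau,x_j)$. So $v\vDash pre(y)$. The state $(v,y)$ is $j$-related to $(w,x)$ and is sent to $(v,\tau)$. ∎

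**Corollary 3.** *Replacing every modality $[\sigma]$ in a formula by $[A^*,\bar\sigma]$ preserves truth at every world of every dynamic model.*

*Proof.* Use induction on formulas, for all dynamic models at once. For $[\sigma]\varphi$, apply the inductive hypothesis in $M^+$. Then pass from $(w,\sigma)$ to $(w,\bar\sigma)$ by Theorem 2 and the bisimulation invariance of action model logic [7, Chapter 6]. ∎

### 3.1 Carl's announcement again

**Example 4.** For Example 1, the model $A^*$ has $2k+2$ events. Each listener is handed a note saying $p$ or $\neg p$. At most one note is wrong, and a French speaker's note is always right. Thus a French speaker learns whether $p$, while any other listener must allow that hers is the wrong note. By Theorem 2, no epistemic formula distinguishes the result from that of Carl's announcement. The same events work however we change the listeners' initial information, as long as each knows whether she speaks French. ∎

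One may still prefer dynamic models on the ground that their actions are more natural. But the action model need not be redesigned when the initial model changes.

## 4 Optimality

**Theorem 5.** *Let $A$ be an action model with event set $E$, and suppose that some state of $U^A$ is bisimilar to some state of $U^+$.*

*(a) If $k\ge11$, then $|E|\ge n+kn(n-1)$. Hence $b(n,k)=n+kn(n-1)$.*

*(b) For each fixed $k\ge3$, we have $|E|\ge(1-o(1))kn^2$ as $n\to\infty$. Hence $b(n,k)\sim kn^2$.*

Some restriction on $k$ is necessary. Events that no agent distinguishes can be *merged*, by taking the disjunction of their preconditions. This preserves the update up to bisimulation, and up to isomorphism if those preconditions are mutually exclusive. Merging in $A^*$ gives $b(n,2)\le n^2$, so (b) fails for $k=2$. Example 14 will show that (a) fails for $k\le5$. We do not know whether (a) holds for $6\le k\le10$.

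### 4.1 Signals

Fix $A$ and a nonempty bisimulation $\mathcal B$ between $U^A$ and $U^+$. For an event $x$, write $x_j$ for its $\approx_j$-class, and call this a **signal** of agent $j$.

**Lemma 6.** *There are nonempty sets $S_j(\pi,\sigma)$ of signals of $j$, for $\pi\in\Pi$ and $\sigma\in\Sigma$, with the following properties.*

- **(S1)** *The sets $S_j(\pi,\sigma)$ and $S_j(\pi,\tau)$ are equal if $(\sigma,\tau)\in\pi$, and disjoint otherwise.*
- **(S2)** *For every world $(\sigma,\vec\pi)$, agent $j$ and signal $\ell\in S_j(\pi_j,\sigma)$, some event $x$ has $x_j=\ell$ and $x_i\in S_i(\pi_i,\sigma)$ for all $i$.*

*If $\mathcal B$ is an isomorphism, all these sets are singletons.*

*Proof.* Since valuations are distinct, $\mathcal B$ can relate $(w,x)$ only to $w$. Let $T(w)$ be the set of events $x$ for which it does. The two bisimulation clauses give:

1. If $x\in T(w)$ and $w\sim_j^+v$, then $x\approx_jy$ for some $y\in T(v)$.
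2. If $x\in T(w)$, $y\in T(v)$, $w\sim_jv$ and $x\approx_jy$, then $w\sim_j^+v$.

By fact 1 and connectedness, every $T(w)$ is nonempty. Also by fact 1, the set $\{x_j:x\in T(w)\}$ depends only on the $\sim_j^+$-class of $w$. For $w=(\sigma,\vec\pi)$, call it $S_j(\pi_j,\sigma)$. Disjointness in (S1) follows from fact 2, and (S2) is witnessed in $T(w)$. For an isomorphism, each $T(w)$ is a singleton. ∎

The **list** of $\sigma$ for agent $j$ is $L_j(\sigma)=\bigcup_\pi S_j(\pi,\sigma)$. Let $d_j(\sigma)$ be its size.

Consider the zero-sum game in which one player picks a signal $\ell$, the other picks $\pi$, and the first wins if $\ell\in S_j(\pi,\sigma)$. Let $1/a_j(\sigma)$ be its value. Then $1\le a_j(\sigma)\le d_j(\sigma)$. By the minimax theorem, there are distributions $\nu_{j,\sigma}$ on signals and $\mu_{j,\sigma}$ on $\Pi$ such that
$$\nu_{j,\sigma}\big(S_j(\pi,\sigma)\big)\ge \frac1{a_j(\sigma)}\ \text{ for all }\pi,\qquad 
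\mu_{j,\sigma}\{\pi:\ell\in S_j(\pi,\sigma)\}\le\frac1{a_j(\sigma)}\ \text{ for all }\ell .$$

In $A^*$ we have $a_j(\sigma)=1$ and $d_j(\sigma)=n$. The next lemma limits how small these numbers can be together. Write $\bar a_j(Z)$ and $\bar d_j(Z)$ for their geometric means over $\sigma\in Z$.

**Lemma 7.** *For every agent $j$ and nonempty $Z\subseteq\Sigma$:*

*(a) $\bar a_j(Z)\,\bar d_j(Z)\ge(|Z|+1)/2$;*

*(b) if $n\ge3$, then $\bar d_j(Z)\ge |Z|/(3\ln n)$.*

*Proof.* We omit the index $j$. We first show that for disjoint $X,Y\subseteq\Sigma$,
$$\prod_{\sigma\in X}a(\sigma)\prod_{\sigma\in Y}d(\sigma)\ \ge\ (|X|+1)^{|Y|}.\tag{$*$}$$
Choose signals $\ell_\sigma$ independently, according to $\nu_\sigma$ for $\sigma\in X$ and uniformly from $L(\sigma)$ for $\sigma\in Y$. For a partial function $\phi$ from $Y$ to $X$, let $\pi_\phi$ be the equivalence relation generated by its graph. Say that $\phi$ *occurs* if $\ell_\sigma\in S(\pi_\phi,\sigma)$ for all $\sigma\in X\cup Y$, and $\ell_\sigma=\ell_{\phi(\sigma)}$ wherever $\phi$ is defined.

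The conditions on $X$ hold with probability at least $\prod_X1/a(\sigma)$. Once they hold, each $\sigma\in Y$ has at least one suitable signal in its list, by (S1). So $\phi$ occurs with probability at least the reciprocal of the left side of $(*)$. If $\phi$ occurs, then for $\sigma\in Y$ and $\tau\in X$ we have $\ell_\sigma=\ell_\tau$ iff $\phi(\sigma)=\tau$, again by (S1). Hence at most one of the $(|X|+1)^{|Y|}$ partial functions occurs at a time. This proves $(*)$.

For (a), divide $Z$ as evenly as possible into $X$ and $Y$, and multiply the instances of $(*)$ for $(X,Y)$ and $(Y,X)$. For (b), take $X\subseteq Z$ of size $\lfloor|Z|/\ln n\rfloor$ and $Y=Z\setminus X$. Since $a\le d$ and $|X|+1\le n$, we get
$$\bar d(Z)\ge(|X|+1)^{1-1/\ln n}\ge(|X|+1)/e\ge |Z|/(3\ln n).\qquad∎$$

Say that agent $i$ **reads** an event $x$ as $\sigma$ if $x_i\in S_i(id,\sigma)$. By (S1), she reads each event in at most one way. Our first count of events uses the familiar multiplicativity of fractional covers (see [12]).

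**Lemma 8.** *For distinct agents $i$ and $j$,*
$$|E|\ \ge\ \sum_{\sigma\in\Sigma}d_j(\sigma)\prod_{l\ne i,j}a_l(\sigma).$$

*Proof.* Fix $\sigma$ and $\ell\in L_j(\sigma)$. Choose $\pi_j$ with $\ell\in S_j(\pi_j,\sigma)$, put $\pi_i=id$, and draw the other $\pi_l$ independently from $\mu_{l,\sigma}$. Consider the events $x$ with $x_j=\ell$ that $i$ reads as $\sigma$. By (S2), one of them always satisfies $x_l\in S_l(\pi_l,\sigma)$ for all $l\ne i,j$. Any given one does so with probability at most $\prod_{l\ne i,j}1/a_l(\sigma)$. There are therefore at least $\prod_{l\ne i,j}a_l(\sigma)$ of them. Different pairs $(\sigma,\ell)$ give disjoint sets of events. ∎

For the second count, say that $j$ **splits** $\sigma$ if $S_j(id,\sigma)\cap S_j(all,\sigma)=\emptyset$. In this case $a_j(\sigma)\ge2$. Put $F_j(\sigma)=L_j(\sigma)\setminus S_j(id,\sigma)$. Let $E_\sigma$ be the set of events that more than half of the agents read as $\sigma$. The sets $E_\sigma$ are pairwise disjoint.

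**Lemma 9.** *If $I$ is a set of $t\le(k-3)/2$ agents, all of whom split $\sigma$, then*
$$|E_\sigma|\ \ge\ 2^t\Big(1+\sum_{j\notin I}|F_j(\sigma)|\Big).$$

*Proof.* Choose $\pi_i\in\{id,all\}$ for each $i\in I$. Optionally, also choose one agent $j\notin I$ and a signal $\ell\in F_j(\sigma)$, and fix $\pi_j$ with $\ell\in S_j(\pi_j,\sigma)$. Give every remaining agent the partition $id$. Take an event $x$ supplied by (S2), with $x_j=\ell$ if the option was used.

At least $k-t-1>k/2$ agents read $x$ as $\sigma$, so $x\in E_\sigma$. Moreover, $x$ determines our choices. An agent $i\in I$ reads it as $\sigma$ iff $\pi_i=id$. An agent outside $I$ fails to read it as $\sigma$ iff she is the chosen $j$, and then $\ell=x_j$. ∎

### 4.2 The exact bound

Splitting an action may shorten the lists of other actions. We show that it costs at least as many events as it saves.

*Proof of Theorem 5(a).* Put $m=n-1$. Let $u(\sigma)$ be the number of agents who split $\sigma$. Let $g_j(\sigma)\le m$ be the number of actions $\tau\ne\sigma$ that $j$ does not split, and put
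$$g(\sigma)=\sum_jg_j(\sigma)=\sum_{\tau\ne\sigma}\big(k-u(\tau)\big).$$
If $j$ does not split $\tau$, then $S_j(id,\tau)$ meets $S_j(all,\tau)=S_j(all,\sigma)$. The sets $S_j(id,\tau)$ are pairwise disjoint, so $|F_j(\sigma)|\ge g_j(\sigma)$.

*Case 1: $g(\sigma)\ge4m$ for every $\sigma$.* We claim that
$$|E_\sigma|\ge1+g(\sigma)+m\,u(\sigma).$$
Write $g$ and $u$ for $g(\sigma)$ and $u(\sigma)$. We apply Lemma 9 to the $t$ splitting agents with the smallest values $g_j(\sigma)$. These contribute at most $tm$ to $g$, and also at most $tg/u$ when $u>0$. Choose $t$ as follows.

- If $u=0$, take $t=0$.
- If $u=1$, take $t=1$, and note that $2(g-m)\ge g+m$.
- If $2\le u\le4$, take $t=2$, and note that $4(g-2m)\ge g+4m$.
- If $5\le u\le8$, take $t=2$. Then $2^t(1-t/u)\ge1+u/4$, because $(u-4)(u-8)\le0$.
- If $u\ge9$, take $t=\lfloor(u-3)/2\rfloor\ge3$. Then $2^t(1-t/u)\ge2^{t-1}\ge2+t/2\ge1+u/4$.

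Each choice has $t\le(k-3)/2$. In the last two cases, the claim follows because $(1+u/4)g\ge g+mu$. Summing the claim over $\sigma$ gives
$$|E|\ge n+m\sum_\tau\big(k-u(\tau)\big)+m\sum_\sigma u(\sigma)=n+knm.$$

*Case 2: $g(\sigma_0)<4m$ for some $\sigma_0$.* Put $Z=\Sigma\setminus\{\sigma_0\}$ and $\alpha_j=\bar a_j(Z)$. Then $\sum_{\tau\in Z}u(\tau)>(k-4)m$, so $\alpha_1\cdots\alpha_k\ge2^{k-4}$. Renumber the agents so that $\alpha_1\le\dots\le\alpha_k$. Lemma 8, the arithmetic–geometric mean inequality and Lemma 7(a) give
$$|E|\ \ge\ m\,\bar d_1(Z)\,\alpha_3\cdots\alpha_k\ \ge\ m\,\big(\bar d_1(Z)\alpha_1\big)\,\alpha_4\cdots\alpha_k\ \ge\ \frac{mn}2\,2^{(k-4)(k-3)/k}.$$
The last power of 2 exceeds $32$ when $k=11$, and exceeds $2^{k-7}$ when $k\ge12$. In either case it is at least $2(k+1)$. Thus $|E|\ge(k+1)mn\ge n+knm$. ∎

### 4.3 Three or more agents

*Proof of Theorem 5(b).* We may assume that $|E|\le kn^2$. Fix an agent $j$ and $\varepsilon\in(0,1)$. Call a signal of $j$ *wide* if it lies in at least $(1-\varepsilon)n$ of her lists. It suffices to find $n-o(n)$ wide signals. Indeed, each lies in at most one set $S_j(id,\sigma)$, so
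$$\sum_\sigma|F_j(\sigma)|\ge(1-\varepsilon-o(1))n^2.$$
We then sum over $j$ and apply Lemma 9 with $I=\emptyset$.

Let $X=\{\sigma:a_j(\sigma)>\ln^2n\}$. Apply Lemma 8 to two agents other than $j$, and keep only the terms with $\sigma\in X$. With Lemma 7(b), this gives $kn^2\ge|X|^2(\ln n)/3$. Hence $|X|=o(n)$.

Put $s=\lceil\ln n\rceil$ and $h=\lceil\ln^3n\rceil$. Let $\pi$ be a uniformly random partition with $\lfloor n/s\rfloor$ blocks of size $s$ and all other blocks singletons. For each $\sigma\notin X$, form a set $H_\sigma$ from $h$ independent samples of $\nu_{j,\sigma}$. Whatever $\pi$ is, $H_\sigma$ misses $S_j(\pi,\sigma)$ with probability at most $1/n$. So we can fix the sets $H_\sigma$ in such a way that the expected number of misses, over $\pi$, is at most 1.

Call a signal *popular* if it lies in more than $\sqrt n$ of the sets $H_\sigma$. There are at most $h\sqrt n$ popular signals.

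Discard the actions in $X$, those in singleton blocks, and those for which there is a miss. Also discard $\sigma$ in each of the following cases.

1. The set $H_\sigma\cap S_j(\pi,\sigma)$ contains a signal that is not wide. Such a signal lies in the list of every member of the block of $\sigma$. So this has probability at most $h(1-\varepsilon)^{s-1}=o(1)$.
2. The set $S_j(\pi,\sigma)$ contains a popular signal. By (S1), this affects at most $sh\sqrt n=o(n)$ actions.
3. For some other $\tau\notin X$ in the block of $\sigma$, the sets $H_\sigma$ and $H_\tau$ share a signal that is not popular. There are at most $h\sqrt n$ candidates for $\tau$, so this has probability at most $sh/\sqrt n=o(1)$.

For some $\pi$, therefore, $n-o(n)$ actions remain. For each of them, pick a signal in $H_\sigma\cap S_j(\pi,\sigma)$. These signals are wide. They are distinct across blocks by (S1), and within blocks because cases 2 and 3 were discarded. ∎

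### 4.4 Arbitrary relations

In their Example 4, Nalls and Bjorndahl briefly consider allowing action models whose relations are not equivalence relations. For $k\ge3$ and $n\ge6$, this saves at most a constant factor in the worst case.

**Proposition 10.** *Let $k\ge3$ and $n\ge6$, and allow the relations $\approx_j$ of $A$ to be arbitrary. If some state of $U^A$ is bisimilar to a state of $U^+$, then $|E|\ge\lfloor(k-1)/2\rfloor\, n^2/e^2$.*

*Proof.* Facts 1 and 2 in the proof of Lemma 6 still hold, and all the sets $T(w)$ are nonempty. We consider only worlds with $\pi_k=id$. An event in $T(\sigma,\vec\pi)$ then determines $\sigma$. Indeed, suppose that $x\in T(w)\cap T(v)$. Fact 1 gives $y\in T(w)$ with $x\approx_ky$, and fact 2 gives $v\sim_k^+w$.

Form $r=\lfloor(k-1)/2\rfloor$ disjoint pairs of agents other than $k$. For each pair, choose a Hamiltonian path on $\Sigma$, and assign its edges alternately to the two agents. Let the nonsingleton blocks of $\pi_j$ be the edges assigned to $j$. This produces at least $(n!/2)^r\ge(n/e)^{rn}$ different tuples $\vec\pi$.

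Given such a tuple, use fact 1 to follow each path through the sets $T(\sigma,\vec\pi)$. Together, the paths yield a set $C$ of at most $rn$ events. This set determines $\vec\pi$: by construction and fact 2, distinct $\sigma$ and $\tau$ are $\pi_j$-related iff $C$ contains events for $\sigma$ and $\tau$ that are $\approx_j$-related in some direction.

Thus $E$ has at least $(n/e)^{rn}$ subsets of size at most $rn$. Since $n/e>2$, we have $|E|>rn$. The number of these subsets is then at most $(e|E|/(rn))^{rn}$, and the bound follows. ∎

## 5 Isomorphic Updates

The model $A^*$ makes several bisimilar copies of a state of $M^+$. If copies are forbidden, the number of events must grow exponentially with the number of agents. Put $D=n/\ln n$.

**Theorem 11.** *As $n\to\infty$, with error terms independent of $k\ge2$,*
$$n\big((1-o(1))D\big)^{k-1}\ \le\ c(n,k)\ \le\ n\big((1+o(1))D\big)^{k}.$$

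The upper bound requires short lists. Call a signal *common* to a set of actions if it lies in all of their lists. As in labelling schemes for equivalence relations [10], we use the fact that the $i$th largest block has at most $n/i$ members.

**Lemma 12.** *There are lists $L(\sigma)$, each of size at most $(1+o(1))D$, such that the blocks of every partition of $\Sigma$ can be assigned distinct signals, each common to its block.*

*Proof.* Fix $\varepsilon\in(0,1)$, and put $q=\lceil n/\ln^2n\rceil$. Place $q$ reserved signals in every list. These serve the blocks with more than $\ln^2n$ members.

The other signals are the integers $r$ with $-2q<r\le n$. Place $r$ in each list independently with probability
$$p_r=\min\{1,\ n^{-(1-\varepsilon)r/n}\}.$$
The expected size of a list is at most $3q+D/(1-\varepsilon)$. By Hoeffding's inequality, with probability $1-o(1)$ no list exceeds this by more than $n^{2/3}$.

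Suppose that the smaller blocks of some partition cannot be served by the unreserved signals. By Hall's theorem, there are disjoint nonempty sets $B_1,\dots,B_t$, each of size at most $\ln^2n$, and a set $R$ of $t-1$ signals that contains every unreserved signal common to any $B_i$. For given $t$, there are $\exp(O(t\ln^3n))$ choices of these data.

Fix one choice, ordered by nonincreasing size, so that $|B_i|\le n/i$. A signal $r\le i$ is common to $B_i$ with probability at least $n^{\varepsilon-1}$. There are $\min(t,q)\ge tq/n$ indices $i>t-q$, and each has at least $q$ signals $r\le i$ outside $R$. These trials are independent, because the $B_i$ are disjoint. All of them fail with probability at most
$$\exp(-tq^2n^{\varepsilon-2})\le\exp(-tn^\varepsilon/\ln^4n).$$
The sum over all choices and all $t\ge1$ is $o(1)$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

The constant in Lemma 12 is best possible, even for the geometric mean of the list sizes.

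**Lemma 13.** *In the setting of Section 4.1, $\bar d_j(\Sigma)\ge(1-o(1))D$ for every agent $j$, where the error term depends only on $n$.*

*Proof.* Omit $j$, put $\gamma=\bar d(\Sigma)$, and assume that $\gamma\le D$. Let $\eta(\sigma)=\ln(d(\sigma)/D)$. By Lemma 7(b), the $i$th smallest value of $\eta$ is at least $-\ln(3n/i)$. Hence the absolute values of the negative $\eta(\sigma)$ sum to $O(n)$, as do their squares. Since $\sum_\sigma\eta(\sigma)\le0$, the positive values also sum to $O(n)$.

It follows that $Z=\{\sigma:\eta(\sigma)\le\ln\ln n\}$ has $n-o(n)$ members, that $\bar d(Z)\le\gamma$, and that $\eta$ has variance $O((\ln\ln n)^2)$ on $Z$.

Fix $\lambda,\varepsilon>0$, and put $s=\lceil(\ln n)/\lambda\rceil$. Call an $s$-element set $B\subseteq Z$ *typical* if $\bar d(B)\le\gamma e^\varepsilon$. By Chebyshev's inequality, all but an $o(1)$ fraction of these sets are typical.

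Give each signal the weight
$$\omega(\ell)=\sum_{\sigma:\ \ell\in L(\sigma)}\frac1{d(\sigma)}.$$
The weights sum to $n$. Expanding $\omega(\ell)^s$ shows that $\ell$ is common to at most $(\gamma e^\varepsilon\omega(\ell))^s/s!$ typical sets. Call $\ell$ *light* if $\omega(\ell)<\theta$, where $\theta=(n/\gamma)e^{-\lambda-2\varepsilon}$. The number of typical sets with a light common signal is at most
$$\frac{(\gamma e^\varepsilon)^s\,n\,\theta^{s-1}}{s!}\ \le\ \frac{n^s}{s!}\cdot\frac{e^{-\varepsilon s}}{\theta}\ =\ o\!\left(\binom{|Z|}s\right).$$
The last step uses $\theta\to\infty$ and $\binom{|Z|}s=e^{-o(s)}n^s/s!$.

Partition $Z$ at random into blocks of size $s$, making all leftover actions singletons. Some outcome has $(1-o(1))n/s=(\lambda-o(1))D$ blocks with no light common signal. By (S1), these blocks have distinct common signals. So the number $N(\lambda)$ of signals of weight at least $\theta$ is at least $(\lambda-o(1))D$.

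Now let $\lambda$ vary. Integrating over the threshold and applying Fatou's lemma, we obtain
$$n=\sum_\ell\omega(\ell)\ \ge\ \frac n\gamma e^{-2\varepsilon}\int_0^\infty N(\lambda)e^{-\lambda}\,d\lambda\ \ge\ \frac n\gamma e^{-2\varepsilon}(1-o(1))D,$$
because $\int_0^\infty\lambda e^{-\lambda}d\lambda=1$. None of the estimates depends on $A$ or $k$, and $\varepsilon$ was arbitrary. ∎

*Proof of Theorem 11.* Take the lists of Lemma 12. For each $\pi$, fix an assignment of signals to its blocks, and let $\ell(\pi,\sigma)$ be the signal of the block of $\sigma$. As events, take the tuples $(\sigma,\ell_1,\dots,\ell_k)$ with every $\ell_j\in L(\sigma)$. Let $\approx_j$ be agreement on $\ell_j$.

The precondition of such an event says that $Pre(\sigma)$ holds and that $\ell(f_j(w),\sigma)=\ell_j$ for all $j$. The second condition is a Boolean combination of $\xi$-atoms. For any dynamic model $M$, exactly one state of $M^A$ lies over each state of $M^+$. By (C1), this bijection preserves and reflects all the relations. This gives the upper bound.

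Conversely, suppose that $U^A$ is isomorphic to $U^+$. All the sets $S_j(\pi,\sigma)$ are then singletons, so $a_j(\sigma)=d_j(\sigma)$. Lemma 8 and the arithmetic–geometric mean inequality give $|E|\ge n\prod_{j<k}\bar d_j(\Sigma)$. Now apply Lemma 13. ∎

For Carl's announcement we can give the exact answer.

**Example 14.** Let $\Sigma=\{\sigma,\tau\}$, so that $U$ is the model of Example 1. The least number of events in an action model $A$ with $U^A\cong U^+$ is
$$2^{\lfloor k/2\rfloor}+2^{\lceil k/2\rceil}-1.$$

For the upper bound, assign $\sigma$ to $\lfloor k/2\rfloor$ listeners and $\tau$ to the rest. A listener receives signal 1 if she speaks French and her assigned action occurs, and signal 0 otherwise. The construction in the proof of Theorem 11, applied to these agent-dependent lists, gives $2^{\lfloor k/2\rfloor}+2^{\lceil k/2\rceil}$ events. Merge the two in which every signal is 0.

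For the lower bound, recall that the sets $S_j(\pi,\cdot)$ are singletons. So $L_j(\sigma)$ and $L_j(\tau)$ share exactly one signal, the one used for $all$, and at least one of these lists has two members. By (S2), every tuple in $\prod_jL_j(\sigma)\cup\prod_jL_j(\tau)$ is the tuple of signals of some event. This union has $2^u+2^v-1$ members for some $u+v\ge k$, which gives the bound.

The merged model reproduces every two-action update up to bisimulation. For $2\le k\le5$ it has fewer than $2k+2$ events, so Theorem 5(a) does not extend to that range. In particular, the two-listener scenario of [13, Example 5] needs exactly three events, even up to isomorphism: $p$ holds and Anne speaks French; $p$ fails and Bob speaks French; or neither. Anne learns whether the first occurred, and Bob learns whether the second did. ∎
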